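# Quantum Linear Coherent Controller Synthesis of Unrestricted Order: Inapproximability with a Single Feedback Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of the Youla–Kučera approach to the coherent quantum weighted $\mathcal H_2$ and $\mathcal H_\infty$ control problems. In these problems, the plant fixes the number of field channels of the linear controller, while the controller order is unrestricted. Deciding whether the optimal cost is zero is shown to be NP-hard, even for stable passive plants, a single feedback field and fixed weights. Hence, unless P = NP, neither optimal cost can be approximated within any factor in polynomial time. The proof uses an explicit lower bound on the cost which holds for controllers of all orders. With no complexity assumption, the same bound yields plants whose $\mathcal H_2$ cost has exponentially many suboptimal basins. A descent which takes small steps through stabilizing physically realizable controllers cannot leave these basins, however many modes it adds.

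## 1 Introduction

In coherent quantum feedback, a quantum plant exchanges bosonic fields with a quantum controller, and no measurement is made. When both systems are open quantum harmonic oscillators, they obey linear quantum stochastic differential equations whose coefficients satisfy physical realizability (PR) conditions [1]. In the frequency domain, these conditions require a $(J,J)$-unitary transfer matrix with an orthogonal feedthrough [2,3]. In some design problems, PR can be arranged by supplying the controller with additional vacuum fields [1,4,5]. When the field channels are prescribed, PR has to be carried through the optimization. This has led to numerical searches over controllers of a given order [6,7].

Sichani and Petersen [8], extending [9], parameterized the stabilizing PR controllers of all orders by a Youla–Kučera parameter subject to quadratic constraints. Their weighted $\mathcal H_2$ and $\mathcal H_\infty$ control problems are constrained model matching problems with convex costs. They outlined a projected gradient descent for the $\mathcal H_2$ problem and left the development of a numerical algorithm for future research.

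Classical results suggest that leaving the order free should help. Without the PR constraint, both problems are convex [10], and a suboptimal LQG controller can always be improved locally after a state is appended to it [11]. The NP-hardness results of [12,13,14] concern static gains or models of prescribed order, so they do not apply to this formulation.

The present paper shows that the PR constraint alone makes the problems of [8] intractable. We use stable passive plants with one feedback field, which is the smallest possible number. As in [8], controllers are finite-dimensional, linear and time-invariant, and have no field channels beyond those provided by the plant. The main results are as follows.

1. For fixed weights, it is NP-hard to decide whether the optimal $\mathcal H_2$ or $\mathcal H_\infty$ cost over all orders is zero (Theorem 9). Unless P = NP, this excludes polynomial time approximation within any factor (Corollary 10).
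2. For weights of full rank, which are part of the input and make the optimal $\mathcal H_2$ cost positive, approximation within a factor exponential in the input length remains NP-hard (Corollary 11).
3. For every even $N\ge 10$, there are plants of order $4N+10$ with optimal $\mathcal H_2$ cost zero and at least $2^N/N^3$ basins in which the cost is bounded away from zero. No feasible descent with sufficiently small steps leaves these basins, even if it changes the controller order (Theorem 12).

Sections 2 and 3 fix the notation and recall the control problems. Section 4 introduces the plants, and Section 5 constructs controllers with zero cost. Section 6 proves the lower bound, which is applied to computational complexity in Section 7 and to descent methods in Section 8. Section 9 concludes the paper. Two auxiliary estimates are placed in the appendices.

Several ingredients come from earlier work. The feedback loop of Section 4 is one step of the Schur algorithm [19]. The distribution of spectral zeros between two entries of a lossless two-port, subject to interpolation conditions, is familiar from Darlington synthesis and broadband matching [15,16]. The idea that selecting zeros of a spectral factor to achieve a prescribed value encodes a subset problem appears in phase retrieval [17]. The coding of exact covers by primes is the standard one for the subset product problem [18]. The new steps are the embedding of this selection in a coherent feedback problem and the estimate of Lemma 7, which shows that no number of controller modes can avoid the selection, even approximately.

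## 2 Notation

Transfer functions are rational with real coefficients, and $\Gamma^\sim(s):=\Gamma(-s)^{\rm T}$. We write $J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and use the same letter for $I\otimes J$ of any even order. The open right half-plane is $\mathbb C_+$. The spaces $\mathcal{RH}_\infty$ and $\mathcal{RH}_2$ consist of the stable proper and stable strictly proper transfer matrices. A scalar $g\in\mathcal{RH}_\infty$ is *inner* if $gg^\sim=1$, in which case $|g|\le1$ on $\mathbb C_+$.

With $\|F\|_2^2:=\frac1{2\pi}\int_{\mathbb R}\|F(i\omega)\|_{\rm F}^2\,{\rm d}\omega$, every $F\in\mathcal{RH}_2$ satisfies

$$\|F(\zeta)\|_{\rm F}\le \frac{\|F\|_2}{\sqrt{2\,{\rm Re}\,\zeta}},\qquad \zeta\in\mathbb C_+. \tag{1}$$

The *order* of a transfer matrix is its McMillan degree. For numbers $r_j$ and an index set $S$, we put $r_S:=\prod_{j\in S}r_j$. All constants in $O(\cdot)$ are absolute.

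## 3 Physical Realizability and the Weighted Control Problems

A linear quantum stochastic system (LQSS) has a state-space realization $(A,B,C,D)$ with

$$A=2\Theta R-\tfrac12BJB^{\rm T}\Theta^{-1},\qquad C=-DJB^{\rm T}\Theta^{-1}. \tag{2}$$

Here, $\Theta$ is nonsingular and antisymmetric, $R$ is symmetric, and $D$ is orthogonal and symplectic. Each mode contributes two state variables, and each field contributes two inputs and two outputs. A transfer matrix is PR if it has a minimal realization of this form.

**Lemma 1** ([3, Theorem 1], [8, Section 5]). *A proper square transfer matrix $\Gamma$ of even dimension is PR if and only if $\Gamma^\sim J\Gamma=J$ and $\Gamma(\infty)$ is orthogonal.*

A stable PR transfer matrix which commutes with $J$ is called *passive*. Such a system involves no squeezing or amplification.

Let $P=(P_{jk})_{j,k=1,2}$ be a PR plant of order $n$, stabilizable and detectable through its feedback channels. A controller $K$ is *admissible* if it is PR and internally stabilizes $P$. The closed-loop transfer matrix is affine in the Youla–Kučera parameter $Q\in\mathcal{RH}_\infty$:

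$$G=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}=T_0+T_1QT_2, \tag{3}$$

where $T_0,T_1,T_2\in\mathcal{RH}_\infty$. As in [8, Section 7], $\widehat{\mathcal Q}$ denotes the set of parameters of admissible controllers. The coherent quantum weighted $\mathcal H_2$ control problem is to find

$$E_*:=\inf_{Q\in\widehat{\mathcal Q}}E(Q),\qquad E(Q):=\|W_{\rm out}GW_{\rm in}\|_2^2, \tag{4}$$

for given weights $W_{\rm out},W_{\rm in}\in\mathcal{RH}_\infty$. The weighted $\mathcal H_\infty$ problem uses the $\mathcal H_\infty$ norm instead.

For a stable plant, one can take

$$K=QY^{-1},\qquad Y:=I+P_{22}Q,\qquad G=P_{11}+P_{12}QP_{21}. \tag{5}$$

By Lemma 1, $\widehat{\mathcal Q}$ then consists of those $Q\in\mathcal{RH}_\infty$ for which

$$\det Y(\infty)\ne0,\qquad Q^\sim JQ=Y^\sim JY,\qquad (Q^{\rm T}Q)(\infty)=(Y^{\rm T}Y)(\infty). \tag{6}$$

The next lemma recovers the controller order from the closed-loop system. It does not require the plant to be stable.

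**Lemma 2.** *If an admissible controller has order $\nu$, then $\det G$ is an inner function of order $n+\nu$. Consequently, $\nu$ is locally constant on $\widehat{\mathcal Q}$ in the $\mathcal H_\infty$ norm.*

**Proof.** The closed-loop system is an LQSS [8, Appendix A] with a Hurwitz matrix $A$ of order $n+\nu$. From (2), $A-BD^{-1}C=-\Theta A^{\rm T}\Theta^{-1}$, which is the pole-zero symmetry noted in [3]. Hence,

$$\det G(s)=\det D\,\frac{\det(sI+A)}{\det(sI-A)},$$

and there is no cancellation because $A$ is Hurwitz. By (3), a sufficiently small change of $Q$ changes $\det G$ by less than $1$ in the $\mathcal H_\infty$ norm. By Rouché's theorem, the number of its zeros in $\mathbb C_+$ is then preserved. ∎

## 4 A Class of Passive Plants with One Feedback Field

### 4.1 Feedback Loop

Define

$$\mathsf R:=\frac{10I_2-6J}{17},\quad \mathsf T:=\frac{12I_2+3J}{17},\quad z:=\frac{s-1}{s+1},\quad P_0:=\begin{bmatrix}\mathsf R&z\mathsf T\\ \mathsf T^{\rm T}&-z\mathsf R^{\rm T}\end{bmatrix}. \tag{7}$$

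The blocks of $P_0$ commute with each other and with $J$, and $\mathsf R^{\rm T}\mathsf R+\mathsf T^{\rm T}\mathsf T=I_2$. Therefore, $P_0$ is a passive system of order $2$. It consists of a beam splitter with a cavity at its second input.

Given a scalar inner function $\chi$, we adjoin two external fields, one of which passes through the passive system $\chi I_2$:

$$P_{11}={\rm diag}(\mathsf R,\chi I_2,I_2),\quad P_{12}=\begin{bmatrix}z\mathsf T\\0\\0\end{bmatrix},\quad P_{21}=\begin{bmatrix}\mathsf T^{\rm T}&0&0\end{bmatrix},\quad P_{22}=-z\mathsf R^{\rm T}. \tag{8}$$

This plant is stable and passive, and has order $2+2\deg\chi$. Its controllers are $2\times2$ and need not be passive or stable. The set $\widehat{\mathcal Q}$ does not depend on $\chi$, and

$$G={\rm diag}(\Gamma,\chi I_2,I_2),\qquad \Gamma:=\mathsf R+z\mathsf TQ\mathsf T^{\rm T}. \tag{9}$$

**Lemma 3.** *The map $Q\mapsto\Gamma$ is a bijection from $\widehat{\mathcal Q}$ onto the set of stable PR $2\times2$ transfer matrices with $\Gamma(1)=\mathsf R$.*

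**Proof.** The map is a bijection from $\mathcal{RH}_\infty$ onto $\{\Gamma\in\mathcal{RH}_\infty:\Gamma(1)=\mathsf R\}$. Also,

$$P_0\begin{bmatrix}I\\Q\mathsf T^{\rm T}\end{bmatrix}=\begin{bmatrix}\Gamma\\Y\mathsf T^{\rm T}\end{bmatrix}.$$

Since $P_0$ is PR, it follows that

$$\Gamma^\sim J\Gamma-J=\mathsf T(Q^\sim JQ-Y^\sim JY)\mathsf T^{\rm T},$$

and the same identity holds at $s=\infty$ with $I$ in place of $J$. Thus $\Gamma$ is PR if and only if the last two conditions in (6) hold. These imply the first condition: if $Y(\infty)x=0$, then $Q(\infty)x=0$, and hence $x=Y(\infty)x+\mathsf R^{\rm T}Q(\infty)x=0$. ∎

### 4.2 A Frequency-Dependent Basis

With a $2\times2$ transfer matrix $\Gamma$, we associate scalar functions $a,b,c,d,\theta$ by

$$\begin{bmatrix}a&b\\c&d\end{bmatrix}:=\Xi\Gamma\Xi^{-1},\quad \Xi:=\begin{bmatrix}1&s\\1&-s\end{bmatrix},\quad \Xi^{-1}=\frac1{2s}\begin{bmatrix}s&s\\1&-1\end{bmatrix},\quad \theta:=\det\Gamma. \tag{10}$$

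If $\Gamma\in\mathcal{RH}_\infty$, the only possible poles of $a,b,c,d$ in the closed right half-plane are simple poles at $0$ and $\infty$.

**Lemma 4.** *The condition $\Gamma^\sim J\Gamma=J$ is equivalent to*

$$\theta\theta^\sim=1,\qquad d=\theta a^\sim,\qquad c=\theta b^\sim. \tag{11}$$

*In this case, $|a|^2=|d|^2=1+|b|^2$ on the imaginary axis, away from the poles.*

**Proof.** Let $\Sigma:={\rm diag}(1,-1)$. Since $\Xi^\sim\Sigma\Xi=2sJ$, the condition is equivalent to $(\Xi\Gamma\Xi^{-1})^\sim\Sigma(\Xi\Gamma\Xi^{-1})=\Sigma$, that is, to

$$\frac1\theta\begin{bmatrix}d&-b\\-c&a\end{bmatrix}=\begin{bmatrix}a^\sim&-c^\sim\\-b^\sim&d^\sim\end{bmatrix}.$$

The determinants and first columns give (11). Conversely, conjugation of (11) gives the second columns. The last assertion follows from $\theta=ad-bc=\theta(aa^\sim-bb^\sim)$. ∎

Since $\Xi(1)J\Xi(1)^{-1}=-J$, the condition $\Gamma(1)=\mathsf R$ becomes

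$$a(1)=d(1)=\tfrac{10}{17},\qquad b(1)=-c(1)=\tfrac6{17}. \tag{12}$$

### 4.3 Reference System and Weights

For an inner function $\phi$ with $\phi(1)=\frac14$, let

$$\chi:=\frac{1+4\phi}{4+\phi},\qquad \beta:=\frac23(1-\chi)=\frac{2(1-\phi)}{4+\phi},\qquad \gamma:=\frac5{4+\phi}. \tag{13}$$

These functions and $1/\gamma$ belong to $\mathcal{RH}_\infty$. Substitution of $\phi^\sim=1/\phi$ gives

$$\chi\chi^\sim=1,\qquad \chi\beta^\sim=-\beta,\qquad \gamma\gamma^\sim=1+\beta\beta^\sim. \tag{14}$$

We use this $\chi$ in the plant (8), together with the fixed weights

$$W_{\rm out}:=\frac{\begin{bmatrix}1&s&1&0&1&0\end{bmatrix}}{(s+1)^2},\qquad W_{\rm in}:=\frac{\begin{bmatrix}s&-1&\frac43s&0&-\frac43s&0\end{bmatrix}^{\rm T}}{s+1}. \tag{15}$$

By (9), (10) and (13), the cost is

$$E=\|w(b-\beta)\|_2^2,\qquad w:=\frac{2s}{(s+1)^3}. \tag{16}$$

For the $\mathcal H_\infty$ problem, we use the weights $(s+1)W_{\rm out}$ and $W_{\rm in}$. The resulting cost satisfies

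$$E_\infty:=\|(s+1)w(b-\beta)\|_\infty\ge\sqrt{2E}. \tag{17}$$

Both costs vanish exactly when $b=\beta$.

Without the PR constraint, zero cost is always achievable. Indeed, since $\beta(1)=\frac6{17}$, the parameter

$$Q=\frac{2s\beta-\frac6{17}(1+s^2)}{s^2-1}\;\mathsf T^{-1}\begin{bmatrix}1&-1\\1&-1\end{bmatrix}\mathsf T^{-\rm T}$$

belongs to $\mathcal{RH}_\infty$, and it gives $b=\beta$ and $\det Y(\infty)=\frac{25}{17}$.

## 5 Exact Model Matching and Subset Products

The following lemma obtains an admissible controller with zero cost from a factorization of $\phi$.

**Lemma 5.** *Suppose $\phi=\phi_1\phi_2$, where $\phi_1$ and $\phi_2$ are inner and satisfy*

$$\phi_k(0)=1,\quad \phi_k(1)=\tfrac12\quad(k=1,2),\qquad \phi_1=1-\frac2s+O(s^{-2}),\quad \phi_2=1-\frac{18}s+O(s^{-2}), \tag{18}$$

*the last two relations being Laurent expansions at infinity. Then*

$$\begin{bmatrix}a&b\\c&d\end{bmatrix}=\begin{bmatrix}\gamma\phi_1&\beta\\-\beta&\gamma\phi_2\end{bmatrix} \tag{19}$$

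*defines an element of $\widehat{\mathcal Q}$ with zero cost. Its controller has order $\deg\phi-2$.*

**Proof.** The determinant of (19) is $(25\phi+4(1-\phi)^2)/(4+\phi)^2=\chi$. Also, $\chi a^\sim=d$, and $\chi b^\sim=c$ by (14). Hence, $\Gamma^\sim J\Gamma=J$ by Lemma 4. Inversion of (10) gives

$$\Gamma=\frac12\begin{bmatrix}a+d&s(a-d-2\beta)\\(a-d+2\beta)/s&a+d\end{bmatrix}. \tag{20}$$

This matrix has no pole at the origin because $a(0)=d(0)$ and $\beta(0)=0$. At infinity, the leading terms of $a-d$ and $\beta$ are $16/s$ and $8/s$, so $\Gamma(\infty)=I_2$. Thus $\Gamma$ is stable and PR. Evaluation of (19) at $s=1$ gives (12), so Lemma 3 applies. The cost vanishes because $b=\beta$. The order follows from Lemma 2, applied to $P_0$, since $\deg\chi=\deg\phi$. ∎

We now choose $\phi$ so that its factorizations encode a subset product problem. The data are integers $N\ge2$ and $1\le m\le N$, pairwise distinct numbers $r_1,\dots,r_N$, and a target $\tau$, such that

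$$1-\frac1{4N}\le r_j<1,\qquad \rho:=r_1\cdots r_N\le\tau\le1. \tag{21}$$

In particular, $\rho\ge\frac34$. Introduce

$$r_{N+1}:=\frac1{2\tau},\qquad r_{N+2}:=\frac\tau{2\rho}, \tag{22}$$

both of which lie in $[\frac12,\frac23]$, and

$$p_1=\dots=p_N:=\frac1{2N},\qquad p_{N+1}:=1-\frac m{2N},\qquad p_{N+2}:=9-\frac{N-m}{2N}. \tag{23}$$

Finally, let

$$q_j:=p_j\frac{1+r_j}{1-r_j}-1,\qquad \psi_j:=\frac{s^2-p_js+q_j}{s^2+p_js+q_j},\qquad \phi:=\prod_{j=1}^{N+2}\psi_j. \tag{24}$$

For $j\le N$, we have $q_j\ge\frac{11}4$ and $p_j\le\frac14$. For $j>N$, we have $q_j\ge3p_j-1$ and $\frac12\le p_j\le9$. In both cases, $q_j-p_j^2/4\ge\frac7{16}$. Hence, $\psi_j$ is inner, with the nonreal zeros $\zeta_j$ and $\overline{\zeta_j}$, where

$$\zeta_j:=\frac{p_j}2+i\sqrt{q_j-\frac{p_j^2}4}.$$

The pairs $(p_j,q_j)$ are distinct, so all zeros of $\phi$ are simple. Furthermore, $\psi_j(0)=1$, $\psi_j(1)=r_j$, and the expansion of $\psi_j$ at infinity begins with $1-2p_j/s$. In particular, $\phi(1)=\frac14$. From now on, the plant is given by (8), (13) and (24), and has order $4N+10$.

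**Lemma 6.** *Suppose $\mathcal I\subset\{1,\dots,N\}$ has $m$ elements and $r_{\mathcal I}=\tau$. Then an admissible controller of order $2N+2$ has zero cost.*

**Proof.** Take $\phi_1:=\psi_{N+1}\prod_{j\in\mathcal I}\psi_j$ and $\phi_2:=\phi/\phi_1$. By (22), both functions equal $\frac12$ at $s=1$. By (23), the numbers $p_j$ of their factors sum to $1$ and $9$, respectively. Thus (18) holds, and Lemma 5 applies. ∎

## 6 A Lower Bound for Controllers of All Orders

The bound involves two constants, which depend only on the plant:

$$\lambda:=\max_{j}\frac1{|w(\zeta_j)|\sqrt{p_j}},\qquad \kappa:=\sum_{j=1}^{N+2}\frac8{p_j|\phi'(\zeta_j)|}. \tag{25}$$

They satisfy $\lambda\ge1$ and $\kappa\ge2$, because $\|w\|_\infty\le1$ and

$$p_j|\phi'(\zeta_j)|=\prod_{\zeta\ne\zeta_j:\ \phi(\zeta)=0}\frac{|\zeta_j-\zeta|}{|\zeta_j+\overline\zeta|}\le1. \tag{26}$$

For $Q\in\widehat{\mathcal Q}$ and $\sigma\ge0$, define subsets of $\{1,\dots,N+2\}$ by

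$$S_a(\sigma):=\{j:|a(\zeta_j)|\le\sigma\},\qquad S_d(\sigma):=\{j:|d(\zeta_j)|\le\sigma\}.$$

The next lemma is the central step. It shows that a controller with a small cost must assign each zero of $\phi$ to $a$ or $d$, and it limits the zeros which either entry can receive.

**Lemma 7.** *Let $Q\in\widehat{\mathcal Q}$ be of any order, and let $\eta:=\sqrt{E(Q)}$. Then*

$$|a(\zeta_j)d(\zeta_j)|\le4\lambda\eta(1+\lambda\eta),\qquad j=1,\dots,N+2, \tag{27}$$

*and, for every $\sigma\ge0$,*

$$\min\big(r_{S_a(\sigma)},\,r_{S_d(\sigma)}\big)\ge\tfrac12-2\sqrt\eta-\kappa\sigma. \tag{28}$$

**Proof.** By Lemmas 3 and 4, the relations (11) and (12) hold and $\theta$ is inner. Put

$$e:=b-\beta,\qquad f:=\chi c+\theta\beta.$$

By (10), both $we$ and $wf$ belong to $\mathcal{RH}_2$. By (11) and (14), $f=\chi\theta e^\sim$, so that $\|wf\|_2=\|we\|_2=\eta$. Therefore, (1) gives

$$|e(\zeta_j)|\le\lambda\eta,\qquad |f(\zeta_j)|\le\lambda\eta.$$

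At $s=\zeta_j$, we have $\chi=\frac14$ and $\beta=\frac12$, whence $b=\frac12+e$ and $c=4f-2\theta$. At this point,

$$ad=\theta+bc=2f-2\theta e+4ef.$$

Since $|\theta(\zeta_j)|\le1$, this proves (27).

To prove (28), factorize $a=gh$, where $g$ is inner and the rational function $h$ has no zeros or poles in $\mathbb C_+$. The Poisson formula holds for $\log|h|$, since it holds for each linear factor of $h$. By Lemma 4, it reads

$$\log|h(s)|=\frac1\pi\int_{\mathbb R}\frac{{\rm Re}\,s}{|s-i\omega|^2}\log\sqrt{1+|b(i\omega)|^2}\,{\rm d}\omega,\qquad s\in\mathbb C_+.$$

In particular, $|h|\ge1$, and so $|g|\le|a|$ on $\mathbb C_+$. By (14), the same formula holds with $(\gamma,\beta)$ in place of $(h,b)$.

On the imaginary axis, $\sqrt{1+|b|^2}\le(1+|e|)\sqrt{1+|\beta|^2}$. The inequality $\log(1+x)\le\sqrt x$ and Hölder's inequality with exponents $4$ and $\frac43$ now give

$$\log\frac{|h(1)|}{\gamma(1)}\le\frac1\pi\int_{\mathbb R}\frac{|e(i\omega)|^{1/2}}{1+\omega^2}\,{\rm d}\omega\le\frac{(2\pi\eta^2)^{1/4}}\pi\left(\int_{\mathbb R}\frac{{\rm d}\omega}{|2\omega|^{2/3}(1+\omega^2)^{1/3}}\right)^{3/4}\le3\sqrt\eta.$$

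Here, the last integral is at most $12\cdot2^{-2/3}<8$, as is seen by splitting it at $|\omega|=1$. Since $a(1)=\frac{10}{17}$ and $\gamma(1)=\frac{20}{17}$, we obtain

$$|g(1)|\ge\tfrac12\exp(-3\sqrt\eta)\ge\tfrac12-2\sqrt\eta. \tag{29}$$

Let $\psi:=\prod_{j\in S_a(\sigma)}\psi_j$. Since $a$ has real coefficients, $|g(\zeta)|\le|a(\zeta)|\le\sigma$ at every zero $\zeta$ of $\psi$. Also, $|\psi'(\zeta)|\ge|\phi'(\zeta)|$ at these points, because $\phi/\psi$ is inner. Lemma 13 in Appendix A therefore gives

$$|g(1)|\le r_{S_a(\sigma)}+\kappa\sigma.$$

Together with (29), this proves (28) for $S_a(\sigma)$. The argument for $S_d(\sigma)$ is identical, since $d(1)=a(1)$ and $|d|=|a|$ on the imaginary axis. ∎

**Theorem 8.** *For the data (21), let $\Delta:=\min_{\mathcal I\subset\{1,\dots,N\}}|r_{\mathcal I}-\tau|$. Then every admissible controller, regardless of its order, satisfies*

$$E\ge\frac1{\lambda^2}\left(\frac\Delta{20\kappa}\right)^4. \tag{30}$$

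**Proof.** Since $\Delta\le1-\tau\le\frac14$, we may assume that $\lambda\eta\le1$. Put $\sigma:=\sqrt{8\lambda\eta}$ and $S:=S_a(\sigma)$. By (27), the complement $S^c$ is contained in $S_d(\sigma)$. As all $r_j$ are less than $1$, (28) yields

$$\min(r_S,r_{S^c})\ge\tfrac12-\xi,\qquad \xi:=4\kappa\sqrt{\lambda\eta}.$$

If one of the sets $S$, $S^c$ contains both $N+1$ and $N+2$, its product is at most $\frac49$. In this case, $\xi\ge\frac1{18}\ge\frac\Delta5$.

Otherwise, one of the sets is $\mathcal I\cup\{N+1\}$ with $\mathcal I\subset\{1,\dots,N\}$. The two products are then $r_{\mathcal I}/(2\tau)$ and $\tau/(2r_{\mathcal I})$, so

$$\xi\ge\frac{|r_{\mathcal I}-\tau|}{2\max(r_{\mathcal I},\tau)}\ge\frac\Delta2.$$

In both cases $\xi\ge\Delta/5$, which is (30). ∎

## 7 Inapproximability of the Weighted $\mathcal H_2$ and $\mathcal H_\infty$ Control Problems

Problem instances are specified by transfer matrices whose coefficients are rational numbers written in binary.

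We use the problem of exact cover by 3-sets, which is NP-complete [18]. Given three-element subsets $\mathcal C_1,\dots,\mathcal C_N$ of $\{1,\dots,3m\}$, it asks whether some of them form a partition of this set. We may assume that $N\ge2$, that the triples are distinct, and that each element belongs to some triple. Then $m\le N$.

**Theorem 9.** *There is an absolute integer constant $c_0>0$ with the following property. From an exact cover instance with $N$ triples, one can compute in polynomial time a stable passive plant (8) of order $4N+10$ such that, for the fixed weights of Section 4.3:*

*(a) if an exact cover exists, an admissible controller of order $2N+2$ achieves $E=E_\infty=0$;*

*(b) otherwise, every admissible controller of any order satisfies $\frac12E_\infty^2\ge E\ge N^{-c_0N}$.*

*In particular, for each of the two control problems, deciding whether the optimal cost is zero is NP-hard.*

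**Proof.** Let $\ell_1<\dots<\ell_{3m}$ be the first $3m$ primes greater than $12N$. By Chebyshev's estimates, they are $O(N^2)$ and can be found by a sieve. Put

$$x_k:=1-\frac1{\ell_k},\qquad r_j:=\prod_{k\in\mathcal C_j}x_k,\qquad \tau:=\prod_{k=1}^{3m}x_k. \tag{31}$$

Then $1-\frac1{4N}\le r_j<1$. Also, $\rho\le\tau$, because every element belongs to a triple.

The numbers $x_k$ are multiplicatively independent. Indeed, consider $\prod_kx_k^{n_k}$ with integer exponents, and let $k$ be the largest index with $n_k\ne0$. The prime $\ell_k$ occurs in this product with exponent $-n_k$, so the product is not $1$.

Consequently, the $r_j$ are distinct, and $r_{\mathcal I}=\tau$ holds exactly when the triples indexed by $\mathcal I$ form an exact cover. Such a set $\mathcal I$ has $m$ elements, so (a) follows from Lemma 6.

If there is no exact cover, each $r_{\mathcal I}-\tau$ is a nonzero rational number with denominator at most $N^{O(N)}$. Hence, $\Delta\ge N^{-O(N)}$. By Lemma 14 in Appendix B, the plant is computable in polynomial time, $\lambda\le N^{O(1)}$ and $\kappa\le N^{O(N)}$. Assertion (b) follows from Theorem 8 and (17). ∎

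**Corollary 10.** *Suppose ${\rm P}\ne{\rm NP}$, and let $\alpha\ge1$ be any finite factor, possibly depending on the instance. Consider the plants (8) with the weights (15). No algorithm which runs in time polynomial in the input length and $\log(1/\epsilon)$ can always return a number in $[E_*,\alpha E_*+\epsilon]$, or an admissible controller with rational coefficients whose cost lies in this interval. The same holds for the cost $E_\infty$.*

**Proof.** Take $\epsilon:=\frac12N^{-c_0N}$. By Theorem 9 and (17), in either problem an exact cover exists if and only if the returned number, or the $\mathcal H_2$ cost of the returned controller, is at most $\epsilon$. The latter cost is computed exactly in polynomial time from a Lyapunov equation. ∎

The factor $\chi$ can also be moved from the plant to the third entry of $W_{\rm in}$ without changing the costs. Both problems are therefore NP-hard for one fixed passive plant with a single mode, when the weights form the input.

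The difficulty is not caused by the low rank of the weights. For $0<\epsilon\le1$, consider

$$W_{\rm out}^\epsilon:=\begin{bmatrix}W_{\rm out}\\ \frac\epsilon{s+1}I_6\end{bmatrix},\qquad W_{\rm in}^\epsilon:=\begin{bmatrix}W_{\rm in}&\epsilon I_6\end{bmatrix}, \tag{32}$$

and denote the corresponding $\mathcal H_2$ cost by $E^\epsilon$. Up to the factor $\epsilon^2$, this is the steady-state mean square of the filtered output when the inputs carry vacuum noise and a classical signal. Its infimum is positive because $|\det G(i\omega)|=1$.

**Corollary 11.** *There is an absolute constant $c_1>0$ such that, for the plants (8) and weights (32), approximating the optimal $\mathcal H_2$ cost within the factor $2^{c_1L}$ is NP-hard. Here, $L$ is the binary length of the plant and weights.*

**Proof.** Expansion of the block matrix gives

$$E\le E^\epsilon\le E+O(\epsilon^2\|G\|_\infty^2).$$

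In Theorem 9, take $\epsilon:=2^{-N^3}$, so that $L=O(N^3)$ by Lemma 14. The same lemma shows that the optimal cost is at most $4^{-N^3}N^{O(1)}$ in case (a). In case (b), it is at least $N^{-c_0N}$. The ratio of these bounds exceeds $2^{N^3}$ for all large $N$. ∎

## 8 Obstructions to Descent in the Youla–Kučera Parameter

In its idealized form, with infinitesimal steps and the constraints imposed at all frequencies, the scheme of [8, Section 9] seeks a path in $\widehat{\mathcal Q}$ along which $E$ does not increase. By Lemma 2, an $\mathcal H_\infty$-continuous path of this kind preserves the order of the initial controller.

We therefore allow a larger class of methods, which may change the order at every step and may increase the cost. For $\delta>0$, $\alpha\ge1$ and $Q_0\in\widehat{\mathcal Q}$, define the *basin* $\mathcal B_{\delta,\alpha}(Q_0)$ as the set of endpoints of finite sequences $Q_0,Q_1,\dots$ in $\widehat{\mathcal Q}$ satisfying

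$$\left\|\frac{Q_{k+1}-Q_k}{s+1}\right\|_2\le\delta,\qquad E(Q_k)\le\alpha E(Q_0) \tag{33}$$

throughout. The basin contains every feasible descent path from $Q_0$ which is continuous in the norm in (33), and hence every one which is $\mathcal H_\infty$-continuous.

**Theorem 12.** *For every even $N\ge10$, there are $\delta>0$ and a set $\mathcal T\subset\widehat{\mathcal Q}$ of at least $2^N/N^3$ parameters with the following property. For every $\alpha\ge1$, there is a plant (8) of order $4N+10$ such that, with the weights (15):*

*(a) $E_*=0$, and this value is attained at a parameter which is joined to every element of $\mathcal T$ by an $\mathcal H_\infty$-continuous path in $\widehat{\mathcal Q}$;*

*(b) the basins $\mathcal B_{\delta,\alpha}(Q_0)$, $Q_0\in\mathcal T$, are pairwise disjoint, and the infimum of $E$ over each of them is positive.*

**Proof.** *Construction.* Let $m:=N/2$. The sum of the elements of an $m$-element subset of $\{1,\dots,N\}$ takes at most $m^2+1$ values. Hence, there is a family $\mathcal F$ of such subsets with a common sum and

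$$|\mathcal F|\ge\frac1{m^2+1}\binom Nm\ge\frac{2^{N+1}}{N^3}\ge\frac{2^N}{N^3}+1.$$

Fix $\mathcal I_0\in\mathcal F$ and put $u:=1/(8N^2)$. For $0\le t\le2^{-N}$, the numbers

$$r_j:=\exp\big(-u(j+2^jt)\big)\quad(j\le N),\qquad \tau:=r_{\mathcal I_0}$$

are valid data for (21). Denote the corresponding cost by $E_t$ and the function $\beta$ by $\beta_t$. The quantities $\zeta_j$, $\lambda$ and $\kappa$ are continuous in $t$. We replace $\lambda$ and $\kappa$ by their maxima over $t$, which preserves Lemma 7.

At $t=0$, Lemma 6 provides a parameter $Q_{\mathcal I}$ with $b=\beta_0$ for each $\mathcal I\in\mathcal F$. Let $\mathcal T:=\{Q_{\mathcal I}:\mathcal I\in\mathcal F,\ \mathcal I\ne\mathcal I_0\}$. Then

$$E_t(Q_{\mathcal I})=\|w(\beta_0-\beta_t)\|_2^2\to0\qquad\text{as }t\to0. \tag{34}$$

For $t>0$, uniqueness of binary expansions shows that $r_{\mathcal I}\ne\tau$ for all $\mathcal I\in\mathcal F\setminus\{\mathcal I_0\}$.

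*Proof of (a).* For every $t$, Lemma 6 applied to $\mathcal I_0$ gives a parameter with zero cost. To join $Q_{\mathcal I}$ to it, first keep $t=0$. Move the $m$ numbers $\log r_j$, $j\in\mathcal I$, linearly to those of $\mathcal I_0$, and do the same for the complementary sets. Then increase $t$.

The conditions (18) hold throughout, so Lemma 5 gives a path in $\widehat{\mathcal Q}$. The entries of (20) have continuously varying coefficients and a common Hurwitz denominator of constant degree. The path is therefore $\mathcal H_\infty$-continuous.

*Separation of the basins.* Choose $\sigma>0$ and then $\eta_0>0$, independently of $t$, so that

$$\tfrac12-2\sqrt{\eta_0}-2\kappa\sigma>\tfrac12\exp(-u/2),\qquad 4\lambda\eta_0(1+\lambda\eta_0)\le\sigma^2. \tag{35}$$

Suppose $Q\in\widehat{\mathcal Q}$ and $E_t(Q)\le\eta_0^2$. By (27), the sets $S_a(\sigma)$ and $S_d(\sigma)$ cover $\{1,\dots,N+2\}$. If $S_a(2\sigma)$ and $S_d(2\sigma)$ had a common element $j$, then

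$$r_{S_a(2\sigma)}\,r_{S_d(2\sigma)}\le\tfrac14r_j\le\tfrac14\exp(-u),$$

contrary to (28) and (35). These two sets are therefore disjoint, and

$$S(Q):=S_a(\sigma)=S_a(2\sigma),\qquad S_d(\sigma)=S(Q)^c. \tag{36}$$

In particular, none of the numbers $|a(\zeta_j)|$ lies in $(\sigma,2\sigma]$.

By (9) and (10), $a(\zeta_j)$ is an affine function of $Q(\zeta_j)$. Hence, (1) provides $\delta>0$, independent of $t$ and $\alpha$, such that a step of the size allowed in (33) changes each $a(\zeta_j)$ by at most $\sigma$. Within the sublevel set $E_t\le\eta_0^2$, such steps preserve $S(Q)$.

Given $\alpha$, use (34) to choose $t>0$ with $\alpha E_t(Q_{\mathcal I})\le\eta_0^2$. At $t=0$, the entry $a$ of $Q_{\mathcal I}$ vanishes at $\zeta_j$ for $j\in\mathcal I\cup\{N+1\}$, and the entry $d$ vanishes at the remaining $\zeta_j$. After decreasing $t$ if necessary, we therefore have $S(Q_{\mathcal I})=\mathcal I\cup\{N+1\}$ for all $\mathcal I\in\mathcal F$. Thus $S(Q)=\mathcal I\cup\{N+1\}$ throughout the basin of $Q_{\mathcal I}$, and the basins are disjoint.

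*Positivity of the cost.* Let $Q$ belong to the basin of $Q_{\mathcal I}\in\mathcal T$. Put

$$S:=\mathcal I\cup\{N+1\},\qquad \eta:=\sqrt{E_t(Q)},\qquad \sigma':=2\sqrt{\lambda\eta(1+\lambda\eta)}\le\sigma.$$

By (27) and (36), $S_a(\sigma')=S$ and $S_d(\sigma')=S^c$. Hence, (28) gives

$$2\sqrt\eta+\kappa\sigma'\ge\tfrac12-\min(r_S,r_{S^c}).$$

The right-hand side does not depend on $Q$. It is positive, because $r_Sr_{S^c}=\frac14$ and $r_S=r_{\mathcal I}/(2\tau)\ne\frac12$. The left-hand side tends to zero with $\eta$, so $\eta$ is bounded away from zero on the basin. ∎

By assertion (a) and Lemma 2, the trapped initial controllers already have the order of an optimal controller and lie in the same path component of $\widehat{\mathcal Q}$. They are separated from it by a cost barrier which can exceed their own cost by any prescribed factor.

Theorem 12 concerns feasible iterates. It does not cover methods whose intermediate iterates violate PR, as can happen when the constraint is linearized or imposed on a finite frequency grid. Corollary 10 applies to such methods as well.

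## 9 Conclusion

The coherent quantum weighted $\mathcal H_2$ and $\mathcal H_\infty$ control problems with prescribed field channels and unrestricted controller order have been shown to be NP-hard to approximate within any factor. This occurs for stable passive plants with one feedback field, for which the corresponding classical problems have an explicit solution with zero cost. Unless P = NP, neither the projected gradient scheme nor another parameterization can lead to a general polynomial time algorithm with a relative performance guarantee. Feasible descent with small steps can fail independently of this assumption, and additional modes do not remove the failure.

The gap in Theorem 9 is exponentially small, so the results do not exclude algorithms which achieve an absolute error $\epsilon$ in time polynomial in $1/\epsilon$ for normalized data. They also do not address formulations in which the designer may add vacuum fields to the controller.

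## Appendix A. A Schwarz Inequality with Approximate Zeros

The following elementary variant of the Schwarz lemma is used in Section 6.

**Lemma 13.** *Let $g$ and $\psi$ be inner. Suppose the zeros of $\psi$ are simple and $|g(\zeta)|\le\sigma$ at each of them. Then*

$$|g(1)|\le|\psi(1)|+2\sigma\kappa_0,\qquad \kappa_0:=\sum_{\zeta:\ \psi(\zeta)=0}\frac1{|\psi'(\zeta)|\,{\rm Re}\,\zeta}.$$

**Proof.** The sum of the principal parts of $g/\psi$ in $\mathbb C_+$ is

$$H(s):=\sum_{\zeta:\ \psi(\zeta)=0}\frac{g(\zeta)}{\psi'(\zeta)(s-\zeta)},$$

and $|H|\le\sigma\kappa_0$ on the imaginary axis. Both $F:=g/\psi-H$ and $\psi H$ are stable and proper. The maximum principle gives $|F(1)|\le1+\sigma\kappa_0$ and $|(\psi H)(1)|\le\sigma\kappa_0$. The assertion follows from $g=\psi F+\psi H$ and $|\psi(1)|\le1$. ∎

## Appendix B. Size Estimates for the Reduction

**Lemma 14.** *For the data (31), the plant has binary length $O(N^2\log N)$ and is computable in polynomial time. Moreover, $\lambda\le N^{O(1)}$ and $\kappa\le N^{O(N)}$. If an exact cover exists, the controller of Lemma 6 gives $\|G\|_\infty\le N^{O(1)}$.*

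**Proof.** The rational numbers $r_j,p_j,q_j$ have $O(\log N)$ bits for $j\le N$ and $O(N\log N)$ bits for $j>N$. Let $v:=\prod_j(s^2+p_js+q_j)$. After denominators are cleared, each of its $2N+5$ coefficients has $O(N\log N)$ bits. The first assertion follows from $\chi=(v+4v^\sim)/(4v+v^\sim)$.

The zeros satisfy

$$|\zeta_j|=\sqrt{q_j}\le N^{O(1)},\qquad {\rm Re}\,\zeta_j\ge\frac1{4N},\qquad {\rm Im}\,\zeta_j\ge\frac12,$$

which gives the bound on $\lambda$. For distinct $j,k\le N$, the numbers $q_j$ and $q_k$ are distinct rationals with $O(\log N)$ bits. Hence,

$$|\zeta_j-\zeta_k|=\frac{|q_j-q_k|}{{\rm Im}\,\zeta_j+{\rm Im}\,\zeta_k}\ge N^{-O(1)}.$$

Any other two distinct zeros of $\phi$ differ by at least $\frac18$ in their real parts or by at least $1$ in their imaginary parts. Thus each of the $2N+3$ factors in (26) is at least $N^{-O(1)}$, which gives the bound on $\kappa$.

Finally, on the imaginary axis, the entries of (19) satisfy

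$$|a|,|d|\le\frac53,\qquad |a-d\pm2\beta|\le3\sum_j|1-\psi_j|,\qquad 1-\psi_j=\frac{2p_js}{(s+\zeta_j)(s+\overline{\zeta_j})}.$$

For imaginary $s$ and every zero $\zeta$ of $\phi$, we have $\max(1,|s|)/|s+\zeta|\le N^{O(1)}$. Therefore, $|s|^{\pm1}|1-\psi_j|\le N^{O(1)}$. Substitution in (20) and (9) gives the bound on $\|G\|_\infty$. ∎
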